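# How Soft Can the Weakest Link Be? The Exact Critical Temperature of Softmax-Weighted-Sum Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A process reward model (PRM) can be trained from outcome labels by pooling its step scores into one trajectory score. Jia et al. (2026) proved that Softmax-Weighted-Sum (SWS) pooling recovers the step labels at a sufficiently low temperature $\alpha$. They assume that bags have at most $N$ instances and that negative instances are at most $M$ times as likely to occur in positive bags as in negative ones. For large $M$ their proof needs $1/\alpha=\Omega(M\log N/\log M)$, a range in which a wrong step can receive exponentially little credit.

In this work, we determine exactly which temperatures are Bayes consistent, for every $M$ and $N$. There is a single critical temperature $\alpha^*$. For $M\ge30$ it solves
$$M\log\bigl(1+(N-1)e^{-1/\alpha}\bigr)=-\log\Bigl(\alpha\,W_0\bigl(\tfrac{N-1}{e}\bigr)\Bigr),$$
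so $1/\alpha^*\sim\log(MN)$. Below $\alpha^*$, we bound the instance error linearly by the excess risk. At an explicit temperature the factor is $\widetilde O(MN^2)$, which is optimal up to logarithms. We also obtain the tight rate $\Theta(MN^2\log|\mathcal F|/K)$ for minimizing the SWS loss over a finite class $\mathcal F$ from $K$ bags. Finally, a length-dependent temperature removes the bound on bag size, and annealing it replaces the $M$-assumption by a necessary and sufficient condition.

## 1 Introduction

Process reward models judge the individual steps of a reasoning chain (Lightman et al., 2024). Step annotations are costly, so one would like to learn these judgments from final outcomes alone. Jia et al. (2026) cast this task as Multiple Instance Learning (MIL), with prefixes as instances and trajectories as bags, and they aggregate prefix scores by SWS pooling.

However, the method depends on a temperature. If it is too high, the objective rewards blaming correct steps that often precede errors. If it is too low, the objective barely distinguishes a PRM from a model that flags only the last prefix.

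Existing analyses of this parameter are of two kinds.

- ***Weight concentration.*** McFee et al. (2018) show that one instance can take half of the softmax weight once $1/\alpha\ge\log(N-1)$. This describes the weights, but not the minimizers of the risk.
- ***Sufficient conditions for consistency.*** Jia et al. (2026) show that the true labels uniquely minimize the risk at some small temperature. Their proof needs $1/\alpha$ to grow almost linearly in $M$, and they give no converse.

Neither tells us **where consistency actually breaks down**. We answer this by reducing the problem to one scalar, the highest score $t$ given to a negative instance in a bag. We compute the largest amount by which such a score can lower the loss of a positive bag, and the smallest amount by which it raises the loss of a negative bag. A distribution on two bags attains both extremes together, so comparing them gives an exact criterion.

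We make three contributions.

- **Qualitatively**, we characterize the consistent temperatures (Theorem 3.1). This lowers the required inverse temperature from order $M\log N/\log M$ to $(1+o(1))\log(MN)$. For $M\ge30$, restricting to reasoning trajectories changes the critical inverse temperature by only $o(1)$ (Theorem 3.2).
- **Quantitatively**, we prove a linear excess-risk inequality and a finite-sample rate, each with a matching lower bound for this objective (Theorems 3.3 and 3.4).
- **Methodologically**, we give a temperature rule that is consistent for unbounded bags. When annealed, it needs only an identifiability condition that no method can avoid (Theorem 4.1).

## 2 Preliminaries

### 2.1 Multiple Instance Learning

We use the formal model of Jia et al. (2026). Each instance $x\in\mathcal X$ has a label $y(x)\in\{0,1\}$ and is called positive if $y(x)=1$. A bag is a tuple $B=(x_1,\dots,x_n)\in\mathcal X^n$, so repetitions are allowed. Its label is $y(B)=\max_i y(x_i)$. Bags follow a distribution $\mathbb P$, with arbitrary dependence among their instances.

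SWS pooling at temperature $\alpha>0$ is
$$\mathrm{SWS}_\alpha(p)=\frac{\sum_i p_ie^{p_i/\alpha}}{\sum_i e^{p_i/\alpha}}.$$
For a classifier $f:\mathcal X\to[0,1]$, put $\hat p(B)=\mathrm{SWS}_\alpha(f(x_1),\dots,f(x_n))$ and
$$\ell(f,B)=-y(B)\log\hat p(B)-(1-y(B))\log(1-\hat p(B)).$$
The risk is $\mathcal L(f)=\mathbb E\,\ell(f,B)$. Its empirical version on $K$ independent bags is $\hat{\mathcal L}_K(f)$.

### 2.2 Process Reward Model

In a *trajectory distribution*, each bag lists the successive prefixes of a reasoning chain. A prefix is positive if it contains an error. The instances of such a bag are distinct and nested, and their labels are nondecreasing.

We measure instance-level accuracy by
$$\operatorname{err}(f)=\mathbb E\max_{x\in B}|f(x)-y(x)|.$$
By Markov's inequality, thresholding $f$ at $1/2$ labels every prefix of a random trajectory correctly with probability at least $1-2\operatorname{err}(f)$. Convergence in probability in the sense of Jia et al. is equivalent to $\operatorname{err}(f_l)\to0$.

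## 3 Analysis

### 3.1 Consistent Temperatures

For $S\subseteq\mathcal X$, let $\mathcal C^+(S)$ and $\mathcal C^-(S)$ be the sets of positive and negative bags that meet $S$.

**Assumption 3.1 ($M$-assumption; Jia et al., 2026).** Every set $S$ of negative instances satisfies $\mathbb P(\mathcal C^+(S))\le M\,\mathbb P(\mathcal C^-(S))$.

For $M>0$ and $N\ge2$, let $\mathcal P(M,N)$ be the family of problems $(\mathcal X,y,\mathbb P)$ that satisfy this assumption and have bags of size at most $N$.

**Definition 3.1.** A temperature is *$(M,N)$-consistent* if, for every problem in $\mathcal P(M,N)$, we have $\mathcal L(f)>\mathcal L(y)$ whenever $\operatorname{err}(f)>0$.

Let $W_0$ be the principal branch of the Lambert function. Throughout, write
$$\beta=\frac1\alpha,\qquad u=W_0\Bigl(\frac{N-1}{e}\Bigr),\qquad r=(N-1)e^{-\beta},\qquad \kappa=1+(N-1)e^{\beta}.$$

Jia et al. prove consistency and convergence in probability under the conditions
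$$\alpha<\frac1{2(u+1)},\qquad -\log\bigl(\alpha(2u+1)\bigr)+M\log(1-\alpha u)>0. \tag{1}$$
With $x=M\alpha u$, the second condition implies $xe^x<M/2$. It therefore forces $\beta>Mu/W_0(M/2)$.

### 3.2 The Gain and the Debit of a False Positive

For $t\in[0,1]$, define
$$R(t)=\frac{(1+r)(1+rte^{\beta t})}{1+re^{\beta t}},\qquad
\varphi(t)=\begin{cases}\dfrac{te^{\beta t}}{e^{\beta t}+N-1},&\beta t\le u+1,\\[2mm] t-\alpha u,&\beta t>u+1,\end{cases}$$
and
$$G(t)=\max\{0,\log R(t)\},\qquad D(t)=-\log(1-\varphi(t)).$$

The *gain* $G(t)$ is the most that scores of at most $t$ on negative instances can save on a positive bag, relative to the true labels. The *debit* $D(t)$ is the least loss of a negative bag whose highest score is $t$. The function $\varphi$ was computed by Jia et al. The new ingredient is the exact gain, which is at most $r$ and hence exponentially small in $\beta$.

### 3.3 Theoretical Analysis

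For $M\ge1$ we use the explicit temperature
$$\alpha_0=\frac1{\log\bigl(8MN\log(4MN)\bigr)}.$$

**Theorem 3.1 (Critical temperature).** Let $M>0$ and $N\ge2$.

**(a)** A temperature is $(M,N)$-consistent if and only if
$$M\,G(t)<D(t)\qquad\text{for all }t\in(0,1]. \tag{2}$$
In that case, on every problem in $\mathcal P(M,N)$, $\mathcal L(f_l)\to\mathcal L(y)$ implies $\operatorname{err}(f_l)\to0$.

**(b)** There is $\alpha^*\in(0,\infty]$ such that every $\alpha<\alpha^*$ is consistent, while for every $\alpha>\alpha^*$ some two-bag problem in $\mathcal P(M,N)$ has $\inf_f\mathcal L(f)<\mathcal L(y)$. If $M\ge1$, then $\alpha^*\ge\alpha_0$.

**(c)** Suppose that $M\ge30$, or that $M\ge4$ and $N\ge25$. Then $\alpha$ is consistent exactly when $\alpha<\alpha^*$, and $\alpha^*$ is the unique solution of
$$M\log\bigl(1+(N-1)e^{-1/\alpha}\bigr)=\log\frac1{\alpha u}. \tag{3}$$

**(d)** As $MN\to\infty$ with $M\ge1$,
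$$1/\alpha^*=\log(MN)+O(\log\log(MN)).$$

The extremal bags in Theorem 3.1 contain repeated instances, so one might expect reasoning chains to tolerate a higher temperature. Asymptotically, they do not.

**Theorem 3.2 (Sharpness on trajectories).** Fix $\varepsilon>0$. If $M\ge30$ and $MN$ is large enough in terms of $\varepsilon$, then $\mathcal P(M,N)$ contains a trajectory distribution, supported on two trajectories, for which $y$ fails to minimize $\mathcal L$ whenever $1/\alpha\le1/\alpha^*-\varepsilon$.

Below the threshold, the excess risk controls the error linearly.

**Theorem 3.3 (Linear excess-risk bound).** If $\alpha<\alpha^*$, then $\gamma:=\sup_{0<t\le1}MG(t)/D(t)<1$, and on every problem in $\mathcal P(M,N)$,
$$\operatorname{err}(f)\le\max\Bigl\{\kappa,\frac{N(1+M)}{1-\gamma}\Bigr\}\bigl(\mathcal L(f)-\mathcal L(y)\bigr).$$
If $M\ge1$ and $\alpha\le\alpha_0$, the inequality holds with the factor $\kappa$. At no temperature does it hold with a factor below $\kappa-1$, even for trajectory distributions.

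At $\alpha_0$ the factor is $O(MN^2\log(4MN))$. Any linear bound valid on all of $\mathcal P(M,N)$ requires $\alpha\le\alpha^*$. By Theorem 3.1(d), no temperature therefore gives a factor below $MN^2/(\log MN)^{O(1)}$ as $MN\to\infty$. In contrast, at every temperature satisfying (1), the best possible factor exceeds $\exp\bigl(Mu/W_0(M/2)\bigr)$.

**Theorem 3.4 (Sample complexity).** Let $M\ge1$ and $\alpha\le\alpha_0$.

**(a)** Fix a problem in $\mathcal P(M,N)$, a finite class $\mathcal F$ of classifiers, and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\operatorname{err}(f)\le\frac{4MN^2\log(|\mathcal F|/\delta)}{K}+2Ne^{1/\alpha}\bigl(\hat{\mathcal L}_K(f)-\hat{\mathcal L}_K(y)\bigr)_+ .$$
If $y\in\mathcal F$, the last term vanishes for every empirical minimizer.

**(b)** There is an absolute constant $c>0$ with the following property. For all integers $d\ge1$ and $K\ge dMN^2$, there are a trajectory distribution in $\mathcal P(M,N)$ and a class $\mathcal F\ni y$ of size $2^d$ such that, with probability at least $c$, every empirical minimizer $f$ has $\operatorname{err}(f)\ge cMN^2d/K$.

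Thus cooling below $\alpha_0$ leaves the worst-case statistical rate unchanged, while the sensitivity to optimization error grows like $e^{1/\alpha}$. All proofs are in Appendix B.

## 4 Method

By Theorem 3.1(d), no fixed temperature works for all bag sizes when $M\ge1$. We therefore let the temperature depend on the bag. Given a parameter $T\ge1$, pool each bag of size $n$ at temperature
$$\alpha_n=\frac1{\log(4Tn^2)},$$
and write $\mathcal L_T$ for the resulting risk.

Call a problem *identifiable* if $\mathbb P(\mathcal C^-(S))=0$ implies $\mathbb P(\mathcal C^+(S))=0$ for every set $S$ of negative instances. If this fails for some $S$, then relabeling $S$ as positive leaves the observed data unchanged almost surely. No method can then be consistent for both labelings.

**Theorem 4.1 (Unbounded bags and annealing).** Let $\mathbb P$ be any distribution on finite bags.

**(a)** Suppose Assumption 3.1 holds with $M\le T$. Then $\mathcal L_T(f)>\mathcal L_T(y)$ whenever $\operatorname{err}(f)>0$, and $\mathcal L_T(f_l)\to\mathcal L_T(y)$ implies $\operatorname{err}(f_l)\to0$.

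**(b)** Without Assumption 3.1, let $T_l\to\infty$ and suppose $\mathcal L_{T_l}(f_l)\le\inf_f\mathcal L_{T_l}(f)+o(1/T_l)$. Then $\operatorname{err}(f_l)\to0$ if and only if the problem is identifiable.

Neither part needs a moment condition on the bag size.

## 5 Numerical Comparison

Table 1 evaluates (1) and (3) for $N=25$.

| $M$ | 4 | 30 | 100 | 1000 |
|---|---|---|---|---|
| Upper limit on $\alpha$ under (1) | 0.106 | 0.036 | 0.016 | 0.0027 |
| Critical temperature $\alpha^*$ | 0.224 | 0.159 | 0.136 | 0.105 |

*Table 1: Previously certified and exact temperature limits, rounded.*

For $M=100$, the excess-risk factor exceeds $10^{28}$ at every temperature allowed by (1). At $\alpha_0$ it is below $5\cdot10^6$.

## 6 Conclusion

Bayes consistency of SWS pooling is decided by a scalar comparison between gain and debit. The resulting critical temperature is asymptotic to $1/\log(MN)$, and a temperature of this order gives polynomial excess-risk and sample bounds that are essentially tight for the objective. Letting the temperature depend on bag size, and annealing it, extends consistency to every identifiable problem.

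## Limitations

Our results assume noiseless bag labels. They concern the risk and its approximate minimizers, and do not cover the convergence of gradient training. The threshold is a worst-case quantity, so a particular dataset may tolerate a higher temperature.

Outside the range of Theorem 3.1(c), the exact threshold is given by (2), and we do not claim (3). For trajectory distributions with $M\ge30$, we locate the critical inverse temperature only up to $o(1)$. Our lower bounds apply to the SWS objective, not to every MIL algorithm.

## References

- P. Bartlett, M. Jordan, and J. McAuliffe. 2006. Convexity, classification, and risk bounds. *JASA* 101.
- A. Blum and A. Kalai. 1998. A note on learning from multiple-instance examples. *Machine Learning* 30.
- S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. 2025. Critical attention scaling in long-context transformers. arXiv:2510.05554.
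- D. Chiang and P. Cholak. 2022. Overcoming a theoretical limitation of self-attention. *ACL*.
- T. Dietterich, R. Lathrop, and T. Lozano-Pérez. 1997. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence* 89.
- G. Doran and S. Ray. 2016. Multiple-instance learning from distributions. *JMLR* 17.
- S. Fan, X. Cong, Z. Zhang, H. Chen, and Y. Lin. 2026. Inducing process supervision from outcome-only reinforcement learning. arXiv:2609.36641.
- K. Gan, Z.-H. Zhou, B. Ye, J. Zhao, M.-L. Zhang, and T. Wei. 2026. Learning process rewards via reasoning state propagation. arXiv:2609.39220.
- T. Jia, Y. Fang, H. Ding, R. Qiu, Z. Yang, Z. Wu, J. Zhao, Y. Wang, and X. Chu. 2026. The weakest link tells it all: Outcome-supervised process reward modeling via learnable credit assignment. arXiv:2606.27739.
- E. Levien and T. GrandPre. 2026. Phase transitions in learning driven by extremal data. arXiv:2610.29531.
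- H. Lightman et al. 2024. Let's verify step by step. *ICLR*.
- B. McFee, J. Salamon, and J. P. Bello. 2018. Adaptive pooling operators for weakly labeled sound event detection. arXiv:1804.10070.
- S. Sabato and N. Tishby. 2012. Multi-instance learning with any hypothesis class. *JMLR* 13.
- T. van Erven, P. Grünwald, N. Mehta, M. Reid, and R. Williamson. 2015. Fast rates in statistical and online learning. *JMLR* 16.

## Appendix A. Related Work

### A.1 Multiple Instance Learning

MIL goes back to Dietterich et al. (1997). Blum and Kalai (1998) treat independent instances, and Sabato and Tishby (2012) give bag-level guarantees under arbitrary dependence. Doran and Ray (2016) obtain instance-level learnability in a model where bags are distributions. They assume that negative instances also occur in negative bags, a precursor of both the $M$-assumption and our identifiability condition. These works do not analyze the SWS risk.

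SWS coincides with the auto-pool operator of McFee et al. (2018), who also give the lower bound $1/\kappa$ on its weights. Levien and GrandPre (2026) study phase transitions of gradient flow for this operator in a Gaussian regression model. Scaling the inverse temperature with the logarithm of the length, as in Section 4, is a known device for attention (Chiang and Cholak, 2022; Chen et al., 2025).

Theorem 3.3 is a comparison inequality in the tradition of Bartlett et al. (2006). The proof of Theorem 3.4(a) uses the exponential-moment method surveyed by van Erven et al. (2015).

### A.2 Process Reward Models

The closest work is Jia et al. (2026). We take from them the model, the $M$-assumption, the function $\varphi$, and the strategy of correcting false negatives first. Lemmas B.2 and B.4 are essentially theirs, and we include short proofs for completeness. Where they split false positives at one score level, we apply the $M$-assumption at all levels and use the exact gain.

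Later work relates outcome and process labels through information measures (Fan et al., 2026) or propagated reasoning states (Gan et al., 2026). We know of no earlier improvement of (1) and no converse to it.

## Appendix B. Proof of Theorems

### B.1 Formulations and Assumptions

All sets and classifiers are measurable. Write $s=\mathrm{SWS}_\alpha$. Inside a vector, $t^j$ denotes $j$ copies of $t$. Let $\mathbb E^+V=\mathbb E[V\mathbf 1_{y(B)=1}]$ and $\mathbb E^-V=\mathbb E[V\mathbf 1_{y(B)=0}]$.

For a classifier $f$, put $f^+=\max\{f,y\}$ and, with $\max\emptyset=0$,
$$a(B)=\max_{x\in B:\,y(x)=1}(1-f(x)),\qquad m(B)=\max_{x\in B:\,y(x)=0}f(x),\qquad Z(B)=\ell(f,B)-\ell(y,B).$$
Then $\operatorname{err}(f)\le\mathbb Ea+\mathbb Em$. On bags of size at most $N$, we have $\ell(y,B)\le\log(1+r)$.

The identity $ue^{u+1}=N-1$ gives $r=ue^{u+1-\beta}$ and $0.278<u\le\log N$. It also gives $u<2$ for $N\le24$, $u>1.6$ for $N\ge25$, and $u\sim\log N$ as $N\to\infty$.

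**Lemma B.1 (Transfer to negative bags).** Under Assumption 3.1, every nondecreasing $g:[0,1]\to[0,\infty)$ with $g(0)=0$ satisfies $\mathbb E^+g(m)\le M\,\mathbb E^-g(m)$. In particular, $\mathbb Em\le(1+M)\mathbb E^-m$.

*Proof.* For $\tau\ge0$, we have $g(m(B))>\tau$ exactly when $B$ meets the set $\{x:y(x)=0,\ g(f(x))>\tau\}$. Apply the assumption to this set and integrate over $\tau$. ∎

### B.2 Mathematical Properties of Softmax-Weighted-Sum

Let $h_v(q)=(q-v)e^{\beta q}$. The difference $s(p)-v$ has the sign of $\sum_ih_v(p_i)$. The function $h_v$ decreases for $q\le v-\alpha$ and increases for $q\ge v-\alpha$.

**Lemma B.2 (Smallest pooled value).** Let $p\in[0,1]^n$ with $n\le N$ and $\max_ip_i=t$. Then
$$s(p)\ge\varphi(t)\ge\max\{t/N,\ t-\alpha u\}.$$
The first inequality is an equality at $p=(t,c^{N-1})$, where $c=(t-\alpha(u+1))_+$. The function $\varphi$ is continuous, increasing in $t$, and strictly increasing in $\beta$ for $t>0$. It equals $\alpha$ when $\beta t=u+1$.

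*Proof.* Both branches of $\varphi$ equal $\alpha$ when $\beta t=u+1$. Continuity and monotonicity then follow from the formulas.

Put $v=\varphi(t)$. If $\beta t\le u+1$, then $v\le\alpha$, so $h_v$ is minimized on $[0,1]$ at $c=0$. Otherwise it is minimized at $c=v-\alpha$. In both cases substitution gives $h_v(t)+(N-1)h_v(c)=0$, and $h_v(c)\le0$. Hence $\sum_ih_v(p_i)\ge0$, with equality at the stated vector.

For $v=t-\alpha u$, the identity $h_v(t)+(N-1)h_v(v-\alpha)=0$ holds for every $t$, so the same argument gives $s(p)\ge t-\alpha u$. The largest coordinate has weight at least $1/N$, so $s(p)\ge t/N$. Applying these two bounds to the extremal vector gives the second inequality. ∎

**Lemma B.3 (Largest gain).** If $k\ge1$, $k+j\le N$ and $p\in[0,t]^j$, then
$$s(1^k,p)\le e^{G(t)}s(1^k,0^j).$$
Moreover, $R(t)=s(1,t^{N-1})/s(1,0^{N-1})$, the function $G$ is nondecreasing from $G(0)=0$ to $G(1)=\log(1+r)$, and
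$$G(t)=0\iff(1+r)t+e^{-\beta t}\le1. \tag{4}$$

*Proof.* Let $v=s(1^k,p)$. The maximum of $h_v$ on $[0,t]$ is attained at some $q\in\{0,t\}$. Hence $kh_v(1)+jh_v(q)\ge0$, that is, $v\le s(1^k,q^j)$. If $q=0$, the inequality follows.

For $q=t$, put $\rho=je^{-\beta}/k\le r$. Then
$$\frac{s(1^k,t^j)}{s(1^k,0^j)}=\frac{(1+\rho)(1+\rho te^{\beta t})}{1+\rho e^{\beta t}}
=1+\frac{\rho e^{\beta t}}{1+\rho e^{\beta t}}\Bigl((1+\rho)t+e^{-\beta t}-1\Bigr).$$
Both factors in the last product are nondecreasing in $\rho$, and the first is nonnegative. So the ratio is at most $\max\{1,R(t)\}$.

Taking $\rho=r$ gives the formula for $R$ and (4). Applying the inequality with $k=1$ and $p=(t',\dots,t')\in[0,t]^{N-1}$ shows that $G(t')\le G(t)$ for $t'\le t$. ∎

**Lemma B.4 (Raising a coordinate).** For $n\le N$, replacing $p_i$ by $1$ increases $s(p)$ by at least $(1-p_i)/\kappa$.

*Proof.* First replace the value $p_i$ by $1$ while holding the weights fixed. Each weight is at least $1/\kappa$, so the average rises by at least $(1-p_i)/\kappa$. Then raise the unnormalized weight of this coordinate to $e^\beta$. The coordinate now has the largest possible value, so the average cannot fall. ∎

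**Lemma B.5 (Dependence on temperature).** For $p\in[0,1]^n$, the value $s(p)$ is nondecreasing in $\beta$. If $p\ne0$ and $b\in\{0,1\}^n\setminus\{0\}$, then $\bigl(\log(s(p)/s(b))\bigr)_+$ is nonincreasing in $\beta$. In particular, $G(t)$ is nonincreasing in $\beta$.

*Proof.* The derivative $\partial_\beta s(p)$ is the variance of the coordinates under the softmax weights. It lies in $[0,s(p)(1-s(p))]$, and equals the upper endpoint for binary vectors. Therefore
$$\partial_\beta\log\frac{s(p)}{s(b)}\le s(b)-s(p),$$
which is negative wherever the logarithm is positive. ∎

**Lemma B.6 (Separation below $\alpha_0$).** Let $M\ge1$, $\alpha\le\alpha_0$ and $t_0=\alpha(u+1)$. Then $\beta>3$, $4Mr\le\alpha$ and $t_0<1$. Furthermore, $G=0$ on $[0,t_0]$ and $D\ge\alpha$ on $[t_0,1]$. Consequently, $MG\le D/4$ on $[0,1]$.

*Proof.* Put $Q=4MN\ge8$ and $\beta_0=1/\alpha_0=\log(2Q\log Q)$. Then $3<\beta_0\le2\log Q$, so $e^{\beta_0}/\beta_0\ge Q$. Since $e^\beta/\beta$ increases for $\beta>1$, we get $4Mr\le\alpha$.

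Next,
$$\Delta:=\beta-u-1=\log(u/r)\ge\log(12\cdot0.278)>1,$$
so $t_0<1$. Using $r(u+1)\le r\beta\le1/4$ and $(u+1)e^{-u-1}\le1/e$, we obtain
$$r(u+1)+\beta e^{-u-1}\le\frac14+\frac{1+\Delta}{e}\le\Delta.$$
Adding $u+1$ and dividing by $\beta$ gives the inequality in (4) at $t_0$. Hence $G=0$ on $[0,t_0]$. On $[t_0,1]$ we have $D\ge\varphi(t_0)=\alpha\ge4Mr\ge4MG$. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.7 (Bagwise bounds).** On a positive bag of size at most $N$,
$$\ell(f,B)\ge\ell(f^+,B)+a/\kappa\qquad\text{and}\qquad Z\ge a/\kappa-G(m).$$
On a negative bag of size at most $N$, we have $Z\ge D(m)\ge\varphi(m)$. Hence every problem in $\mathcal P(M,N)$ satisfies
$$\mathcal L(f)-\mathcal L(y)\ge\frac{\mathbb Ea}{\kappa}+\mathbb E^-\bigl[D(m)-MG(m)\bigr]. \tag{5}$$

*Proof.* Raise the scores of the positive instances to $1$, one coordinate at a time. By Lemma B.4, the pooled value rises by at least $a/\kappa$. Since it stays in $[0,1]$, its logarithm rises by at least as much. Lemma B.3 gives $\ell(f^+,B)\ge\ell(y,B)-G(m)$.

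The bound on negative bags follows from Lemma B.2. Taking expectations and applying Lemma B.1 to $G$ gives (5). ∎

**Lemma B.8 (The worst score is $t=1$).** Suppose that $M\ge30$, or that $M\ge4$ and $N\ge25$. Then (3) has a unique solution. At that temperature, $MG\le D$ on $[0,1]$, with equality at $t=1$.

*Proof.* As functions of $\beta>0$, the left side of (3) is positive and decreasing, and the right side increases from $-\infty$ to $\infty$. So there is exactly one solution.

At $\beta=u+1$, the two sides are $M\log(1+u)$ and $\log(1+1/u)$. The first is larger. For $N\ge25$ this holds because $u>1$, and otherwise because $30\log1.278>7>\log(1+1/0.278)$. The solution therefore has $\beta>u+1$. With $\lambda=\beta/u>1$, it follows that
$$D(1)=\log\lambda=MG(1).$$

**Step 1: An auxiliary inequality.** We claim that
$$\lambda\Bigl(1+\frac{\lambda^u}{N-1}\Bigr)\le M. \tag{6}$$
Equation (3) gives $\log\lambda\le Mr=M(N-1)e^{-\lambda u}$. So the left side of (6), divided by $M$, is at most
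$$H(\lambda,u)=\frac{\lambda}{\log\lambda}\Bigl(ue^{1-(\lambda-1)u}+(\lambda e^{-\lambda})^u\Bigr).$$
On the region $(\lambda-1)u\ge1$, the function $H$ is nonincreasing in each variable. Indeed, there $\lambda e^{-\lambda u}$ and $\lambda^{1+u}e^{-\lambda u}$ are nonincreasing in $\lambda$, while $ue^{-(\lambda-1)u}$ and $(\lambda e^{-\lambda})^u$ are nonincreasing in $u$. The points $(e,1.6)$ and $(9,0.278)$ lie in this region, and
$$H(e,1.6)<2.72\,(0.279+0.065)<1,\qquad H(9,0.278)<4.1\,(0.082+0.152)<1.$$

If $N\ge25$, this proves (6) for $\lambda\ge e$. For $\lambda<e$, the left side of (6) is at most $e+1/u<4$.

If $N\le24$, then $M\ge30$, and the bound on $H$ proves (6) for $\lambda\ge9$. For $\lambda<9$, we have $\lambda^u/(N-1)\le(9/e)^u/(eu)$. The last expression is convex in $u$, and it is below $2.1$ at both $u=0.278$ and $u=2$. So the left side of (6) is below $9\cdot3.1<30$.

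**Step 2: Comparing gain and debit.** Let $w(x)=\bigl(1+e^{\beta x}/(N-1)\bigr)^{-1}$, a decreasing function. Then
$$R(1-x)=(1+r)\bigl(1-xw(x)\bigr).$$
Put $x_0=(\log\lambda)/\lambda\in(0,1)$. Since $e^{\beta x_0}=\lambda^u$, inequality (6) says that $Mw(x_0)\ge\lambda$. For $0\le x\le x_0$ we therefore have
$$M\log R(1-x)\le\log\lambda-\lambda x\le-\log(x+1/\lambda)\le D(1-x),$$
where the last step uses $\varphi(t)\ge t-\alpha u$. Since $D\ge0$, this gives $MG\le D$ on $[1-x_0,1]$. At $x=x_0$, the first inequality gives $G(1-x_0)=0$. By monotonicity, $G$ vanishes on $[0,1-x_0]$. ∎

**Proof of Theorem 3.1.**

**(a)** Assume (2). The continuous function $D-MG$ is nonnegative and has a positive minimum on each interval $[\varepsilon,1]$. By (5), $y$ minimizes $\mathcal L$. If $\mathcal L(f_l)\to\mathcal L(y)$, then (5) forces $\mathbb Ea\to0$ and $\mathbb E^-m\to0$ along the sequence. Lemma B.1 gives $\mathbb Em\to0$, so $\operatorname{err}(f_l)\to0$. Taking a constant sequence proves consistency.

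Conversely, suppose that $MG(t)\ge D(t)$ for some $t>0$. Since $D(t)>0$, we have $G(t)=\log R(t)$. Take a positive instance $z$ and negative instances $x,x'$, and let
$$\mathbb P\bigl((z,x^{N-1})\bigr)=\frac M{1+M},\qquad\mathbb P\bigl((x,(x')^{N-1})\bigr)=\frac1{1+M}.$$
A set of negative instances that meets the first bag also meets the second, so this problem lies in $\mathcal P(M,N)$. Set $f(z)=1$, $f(x)=t$ and $f(x')=(t-\alpha(u+1))_+$. Then $\operatorname{err}(f)>0$, while Lemmas B.2 and B.3 give
$$\mathcal L(f)-\mathcal L(y)=\frac{D(t)-MG(t)}{1+M}\le0. \tag{7}$$

**(b)** For each $t>0$, Lemmas B.2 and B.5 show that $D(t)-MG(t)$ is strictly increasing in $\beta$. So any temperature below a consistent one is consistent. Lemma B.6, applied with $\max\{M,1\}$, supplies a consistent temperature, namely $\alpha_0$ when $M\ge1$.

Let $\alpha^*$ be the supremum of the consistent temperatures. If $\alpha>\alpha^*$, then (2) already fails at some $\alpha'\in(\alpha^*,\alpha)$, for some $t$. For this $t$, strict monotonicity makes (7) negative at $\alpha$.

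**(c)** By Lemma B.8, condition (2) fails at the solution of (3). By the same lemma and strict monotonicity, it holds at every lower temperature.

**(d)** Write $\beta^*=1/\alpha^*$, $r^*=(N-1)e^{-\beta^*}$ and $\beta_0=1/\alpha_0$. The upper bound follows from $\beta^*\le\beta_0$.

For $M\ge30$, equation (3) gives $\log(1+r^*)\le M^{-1}\log(\beta_0/u)$. The right side tends to zero as $MN\to\infty$. Indeed, $\beta_0/u=O(\log M)$ uniformly in $N$, and $\beta_0/u\to1$ when $M$ is bounded and $N\to\infty$. Thus
$$r^*\to0,\qquad Mr^*=(1+o(1))\log(\beta^*/u),\qquad\beta^*-u=1+\log(u/r^*)\to\infty. \tag{8}$$
In particular, $Mr^*=O(\log\beta_0)$. This gives the required lower bound on $\beta^*=\log((N-1)/r^*)$.

For $1\le M<30$, we have $N\to\infty$. At $\beta=u+1$, once $u>1$,
$$G(1)=\log(1+u)>\log(1+1/u)=D(1).$$
Hence $\beta^*\ge u+1=\log(N-1)-\log u$, which suffices. ∎

### B.4 Proof of Theorem 3.2

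Put $\beta=\beta^*-\varepsilon$. By (8), we may assume that $\beta>u+1$. We will choose integers $1\le k\le j\le N-1$.

**Step 1: Construction.** Take two trajectories that share their first $j$ steps, all correct. The first has probability $M/(1+M)$ and ends with one further step, which is wrong. The second has probability $1/(1+M)$ and continues correctly to length $N$. Every negative instance of the first bag lies in the second, so the problem belongs to $\mathcal P(M,N)$.

Let $u'=W_0\bigl((N-j)/(ek)\bigr)\le u$. Define $f$ to be $1$ on the wrong prefix and on $k$ of the shared prefixes, and $0$ on the other shared prefixes. On the remaining $N-j$ prefixes, let $f=1-\alpha(u'+1)$.

**Step 2: The negative bag.** For $v=1-\alpha u'$, we have $kh_v(1)+(N-j)h_v(v-\alpha)=0$ and $h_v(0)\le0$. So the pooled value is at most $v$, and the loss is at most
$$\log(\beta/u')\le\log(\beta^*/u)+\log(u/u').$$

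**Step 3: The positive bag.** Relative to $y$, the loss falls by
$$g=\log\frac{1+je^{-\beta}}{1+(j-k)e^{-\beta}/(k+1)}.$$
Since $r=e^\varepsilon r^*\to0$, relation (8) gives
$$Mg=(1+o(1))\,e^\varepsilon\theta\log(\beta^*/u),\qquad\theta=\frac{k(j+1)}{(k+1)(N-1)}.$$

**Step 4: Choosing $j$ and $k$.** We get $\mathcal L(f)<\mathcal L(y)$ eventually, provided that $\liminf e^\varepsilon\theta>1$ and $\log(u/u')=o(\log(\beta^*/u))$. Every sequence with $MN\to\infty$ has a subsequence of one of the following two types, so it suffices to treat these.

- *$N$ is constant.* Take $k=j=N-1$. Then $\theta=1$, the ratio $u/u'$ is constant, and $\log(\beta^*/u)\to\infty$.
- *$N\to\infty$.* Fix $k\ge2$ with $e^\varepsilon(k-1)/(k+1)>1$, and take $j=N-\lceil N/k\rceil$. Then $\theta\to(k-1)/(k+1)$. The equations defining $u$ and $u'$ give
$$u-u'+\log(u/u')=\log\frac{k(N-1)}{N-j}\le2\log k.$$
So $u-u'=O(1)$, and hence $\log(u/u')=O(1/u)$. On the other hand, $u\log(\beta^*/u)\to\infty$, because both $u$ and $\beta^*-u$ diverge.

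Finally, by Lemma B.5, lowering $\beta$ cannot increase the loss of $f$ on the negative bag or decrease the positive quantity $g$. The same $f$ therefore beats $y$ at every smaller $\beta$. ∎

### B.5 Proof of Theorem 3.3

As $t\downarrow0$,
$$\frac{D(t)}t\to\frac1N,\qquad\frac{G(t)}t\to\frac{r}{1+r}(1+r-\beta)_+ .$$
So $MG/D$ extends continuously to $t=0$, and its value there is strictly increasing in $\alpha$ wherever it is positive. At any $\alpha'\in(\alpha,\alpha^*)$ that value is at most $1$, by (2). Hence it is below $1$ at $\alpha$. Together with (2) and compactness, this gives $\gamma<1$.

Now (5), the bound $D(t)\ge t/N$ and Lemma B.1 yield
$$\mathcal L(f)-\mathcal L(y)\ge\frac{\mathbb Ea}\kappa+\frac{1-\gamma}{N(1+M)}\,\mathbb Em,$$
which implies the stated inequality. If $M\ge1$ and $\alpha\le\alpha_0$, then $\gamma\le1/4$ by Lemma B.6. In that case $N(1+M)/(1-\gamma)\le8MN/3\le e^\beta\le\kappa$.

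For the lower bound, take a single trajectory of length $N$ whose first step is wrong. Let $f$ be $0$ on its first prefix and $1$ on the others. Then $\operatorname{err}(f)=1$, and
$$\mathcal L(f)-\mathcal L(y)=\log\Bigl(1+\frac1{\kappa-1}\Bigr)\le\frac1{\kappa-1}.\qquad∎$$

### B.6 Proof of Theorem 3.4

**Lemma B.9 (Exponential moment).** Let $M\ge1$, $\alpha\le\alpha_0$ and $\eta=1/(4Mr)$. On every problem in $\mathcal P(M,N)$,
$$\mathbb Ee^{-\eta Z}\le1-\frac{\operatorname{err}(f)}{4MN^2}.$$

*Proof.* On positive bags, Lemma B.7 gives
$$e^{-\eta Z}\le e^{\eta G(m)}e^{-\eta a/\kappa}\le1+\bigl(e^{\eta G(m)}-1\bigr)-\bigl(1-e^{-\eta a/\kappa}\bigr).$$
On negative bags, $e^{-\eta Z}\le e^{-\eta D(m)}$. Applying Lemma B.1 to $e^{\eta G}-1$, we obtain
$$\mathbb Ee^{-\eta Z}\le1-\mathbb E\bigl[1-e^{-\eta a/\kappa}\bigr]-\mathbb E^-\Psi(m),\qquad\Psi=1-e^{-\eta D}-M(e^{\eta G}-1).$$

**Bounding the first expectation.** We have $\eta/\kappa\ge1/(4MN(N-1))$, and $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. Hence $1-e^{-\eta a/\kappa}\ge a/(4MN^2)$.

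**Bounding the second expectation.** Lemma B.6 gives $\eta\ge\beta>1$. For $t\le t_0$, the gain vanishes, so $\Psi(t)\ge1-e^{-t/N}\ge t/(2N)$. For $t\ge t_0$, we have $\eta D\ge1$ and $\eta G\le1/(4M)$. By convexity, $M(e^{1/(4M)}-1)\le e^{1/4}-1$, so
$$\Psi(t)\ge2-e^{-1}-e^{1/4}>\frac14\ge\frac t{2N}.$$
Lemma B.1 now gives $\mathbb E^-\Psi(m)\ge\mathbb Em/(4MN)$. The claim follows from $\operatorname{err}(f)\le\mathbb Ea+\mathbb Em$. ∎

**Proof of Theorem 3.4(a).** By independence and Lemma B.9, the variable
$$\exp\Bigl(\frac{K\operatorname{err}(f)}{4MN^2}-\eta K\bigl(\hat{\mathcal L}_K(f)-\hat{\mathcal L}_K(y)\bigr)\Bigr)$$
has mean at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal F|/\delta$ for all $f\in\mathcal F$. Take logarithms and use $4MN^2\eta=N^2e^\beta/(N-1)\le2Ne^\beta$. ∎

**Proof of Theorem 3.4(b).**

**Step 1: Construction.** For each of $d$ questions, take a positive trajectory $B_i^+$ and a negative trajectory $B_i^-$. Both have length $N$, and they share their first $N-1$ prefixes. Give them probabilities $M/(4K)$ and $1/(4K)$, respectively.

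For a further question, take a trajectory $A$ of length $N$ whose first step is wrong. Give it probability
$$\varepsilon=\frac{dM(N-1)^2}{20000K}.$$
Since $K\ge dMN^2$, these probabilities sum to less than $1$. Put the remaining mass on a correct one-step trajectory for another question. A set of negative instances that meets $B_i^+$ also meets $B_i^-$, so Assumption 3.1 holds.

For nonempty $I\subseteq\{1,\dots,d\}$, define $f_I$ from $y$ by two changes. Set it to $0$ on the first prefix of $A$, and to $1$ on the shared prefixes of the questions in $I$. Let $\mathcal F$ consist of $y$ and all the $f_I$. Then $|\mathcal F|=2^d$ and $\operatorname{err}(f_I)\ge\varepsilon\ge dMN^2/(80000K)$. It remains to show that, with constant probability, $y$ is not an empirical minimizer.

**Step 2: A misleading sample.** The expected total number of draws of the bags $B_i^-$ is $d/4$. With probability at least $1/2$, there are fewer than $d/2$ such draws. On this event, the set $I$ of indices $i$ for which $B_i^-$ is never drawn has $|I|>d/2$.

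Condition on the positions and values of those draws. The number $X$ of draws of bags $B_i^+$ with $i\in I$ is then binomial, with mean
$$\mu\ge\frac K2\cdot\frac{dM}{8K}=\frac{dM}{16}\ge\frac1{16}.$$
By the Paley–Zygmund inequality, $X>\mu/2$ with conditional probability at least $\mu^2/(4(\mu^2+\mu))\ge1/68$. Hence $X>dM/32$ with probability at least $1/136$.

By Markov's inequality, the number $Y$ of draws of $A$ exceeds $272K\varepsilon$ with probability at most $1/272$. So with probability at least $1/272$, both $X>dM/32$ and $Y\le272K\varepsilon$. Since $r\le1$, we then have
$$K\bigl(\hat{\mathcal L}_K(f_I)-\hat{\mathcal L}_K(y)\bigr)=Y\log\Bigl(1+\frac r{(N-1)^2}\Bigr)-X\log(1+r)\le rdM\Bigl(\frac{272}{20000}-\frac1{64}\Bigr)<0.\qquad∎$$

### B.7 Proof of Theorem 4.1

For a bag of size $n\ge2$, apply the bagwise bounds with $N=n$ and $e^\beta=4Tn^2\ge16$. Then
$$r\le\frac1{16T},\qquad\kappa\le4Tn^3,\qquad\alpha u\le\frac12.$$
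Also $\frac34(1+r)+e^{-3\beta/4}\le\frac{51}{64}+\frac18<1$, so $G(3/4)=0$ by (4). Hence $G\le g$, where $g(t)=\mathbf 1_{t>3/4}/(16T)$ does not depend on $n$.

On positive bags, Lemma B.7 gives
$$\ell(f,B)\ge\ell(f^+,B)+\frac a{4Tn^3},\qquad Z\ge\frac a{4Tn^3}-g(m). \tag{9}$$
On negative bags, Lemmas B.2 and B.7 give
$$Z\ge\max\{m/n,\ m-1/2\}. \tag{10}$$
Both statements also hold for $n=1$, because $-\log(1-t)\ge t$. Finally, $\mathcal L_T(y)\le1/(16T)$.

**(a)** By (10), $Tg(m)\le Z/4$ on negative bags. Combining this with (9), Lemma B.1 and $M\le T$ gives
$$\mathcal L_T(f)-\mathcal L_T(y)\ge\mathbb E\Bigl[\frac a{4Tn^3}\Bigr]+\mathbb E^-\Bigl[\frac{3m}{4n}\Bigr].$$
So $y$ is a minimizer. Suppose the left side tends to zero along a sequence. Since $n$ is finite, $a$ and $m\mathbf 1_{y(B)=0}$ tend to zero in probability. They are bounded, so they also tend to zero in mean. Lemma B.1 then gives $\operatorname{err}(f_l)\to0$. Taking a constant sequence proves uniqueness.

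**(b)** Write $a_l$ and $m_l$ for the quantities associated with $f_l$. By the first inequality in (9),
$$\mathbb E[a_l/n^3]\le4T_l\bigl(\mathcal L_{T_l}(f_l)-\inf_f\mathcal L_{T_l}(f)\bigr)\to0. \tag{11}$$
Thus $a_l\to0$ in probability, with no assumption on $\mathbb P$. Moreover, $\mathcal L_{T_l}(f_l)\to0$, so (10) shows that $m_l\mathbf 1_{y(B)=0}\to0$ in probability.

Suppose the problem is identifiable. Every subsequence has a further subsequence along which $m_l\mathbf 1_{y(B)=0}\to0$ almost surely. Let $S$ be the set of negative instances $x$ for which $f_l(x)$ does not tend to $0$ along it. Then $\mathbb P(\mathcal C^-(S))=0$, and so $\mathbb P(\mathcal C^+(S))=0$. Since bags are finite, $m_l\to0$ almost surely along this subsequence. Therefore $m_l\to0$ in probability along the whole sequence, and $\operatorname{err}(f_l)\to0$.

Suppose instead that some set $S$ violates identifiability. The labeling $y'=y+\mathbf 1_S$ produces the same bag labels almost surely, and hence the same risks. Applying (11) to $y'$ shows that $\max_{x\in B\cap S}(1-f_l(x))\to0$ in probability. Consequently,
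$$\liminf_l\operatorname{err}(f_l)\ge\mathbb P(\mathcal C^+(S))>0.\qquad∎$$
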